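# THE NUMBER OF UNKNOWNS IN THE WORST CASE OF A CONTINUATION METHOD UNDER SMALE'S CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The continuation method joining Chebyshev's method ($\alpha=0$) to the super-Halley method ($\alpha=1$) is studied for operators of degree at most $D\le\infty$ that satisfy Smale's condition at a zero. We find the exact radius of the largest ball on which every step reduces the error, uniformly over all Banach spaces. We then ask how many unknowns a system needs to come within $\varepsilon$ of this worst case. One unknown attains it if $\alpha=0$, and finitely many do if $D\le3$. If $0<\alpha\le1$ and $D\ge4$, no finite system attains it, and systems with a Euclidean or max norm stay a fixed distance from it in every dimension. For these $\alpha$ and $5\le D<\infty$, the number of unknowns has order $(\log(1/\varepsilon))^{\nu}$, where $\nu$ is the number of primes not exceeding $D-2$. The order is also found for $D=4$ and, on a logarithmic scale, for $D=\infty$. Two numerical examples are included.

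*Mathematics Subject Classification:* 65J15, 65H10, 47J25, 05C05.

*Key words and phrases:* Continuation method, Smale-type condition, optimal radius, rooted trees, extremal systems.

## 1. Introduction

We consider the approximation of a solution $\tau$ of

$$F(w)=0, \tag{1}$$

where $F$ maps an open subset of a real or complex Banach space $\mathbb W$ into another Banach space and $F'(\tau)$ is invertible. A local convergence theorem provides a ball around $\tau$ in which each step of an iteration reduces the error. Such theorems are stated for all Banach spaces, but their sharpness is usually shown with one scalar equation. For Newton's method under Smale's condition [15], the scalar majorant function is itself the worst case; see [11, Section 4].

Put $\mathcal L_F(w)=F'(w)^{-1}F''(w)F'(w)^{-1}F(w)$. The Chebyshev and super-Halley steps are

$$\begin{aligned}A_0(w)&=w-\left[I+\tfrac12\mathcal L_F(w)\right]F'(w)^{-1}F(w),\\ A_1(w)&=w-\left[I+\tfrac12\mathcal L_F(w)(I-\mathcal L_F(w))^{-1}\right]F'(w)^{-1}F(w).\end{aligned}$$

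The continuation method between them is

$$w_{n+1}=A_\alpha(w_n),\qquad A_\alpha=(1-\alpha)A_0+\alpha A_1,\qquad 0\le\alpha\le1. \tag{2}$$

The step is defined when $F'(w)$ is invertible and, if $\alpha>0$, so is $I-\mathcal L_F(w)$.

This construction goes back to Ezquerro, Gutiérrez and Hernández [7], and Prashanth and Gupta [14] continued its semilocal study. Nisha, Parida and Kumari [12] gave a local convergence ball under majorant conditions. One of their special cases is Smale's condition

$$\|F'(\tau)^{-1}F^{(k)}(\tau)\|\le k!\,\gamma^{k-1}\qquad(k\ge2), \tag{3}$$

where $F$ is the sum of its Taylor series on $B(\tau,1/\gamma)$ and the norm is that of multilinear maps. The closest work on optimal radii is that of Huang and Ma [9] on the Euler–Halley family. They obtained the precise radius for nonpositive parameters, which include Chebyshev's method, again through a scalar function. For positive parameters, which include the super-Halley method, they gave estimates, later refined by Argyros and George [1, 2]. We know of no determination of the optimal radius of (2) under (3) for any $\alpha>0$.

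Here we ask whether the worst case remains a scalar equation when $\alpha$ leaves $0$ and, if not, how many unknowns it has. We first find the exact radius of error reduction under (3) for operators of degree at most $D$, where $2\le D\le\infty$ (Theorem 3.1). The main result, Theorem 3.5, shows that for $\alpha>0$ a finite system attains this radius if and only if $D\le3$. For $D\ge4$ it gives the growth of the number of unknowns needed to approach the radius, which is governed by the primes up to $D-2$.

Several tools are borrowed. Expansion in rooted trees is Butcher's technique [5]; for its use with Newton's method see, for example, [6]. Bounding a dimension below by a matrix rank and above by a number of states is an idea from the theory of tree automata [3, 4]. Testing a triangular matrix against the Hilbert matrix comes from Kwapień and Pełczyński [10].

Section 2 contains the tree expansion. Section 3 gives the radius and the number of unknowns, and Section 3.1 treats Euclidean and max norms. A remark and two examples follow in Section 4, and Section 5 concludes.

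Throughout, $B(w,a)$ is the open ball with center $w$ and radius $a$. Constants implied by $O$ and $\asymp$ depend only on $\alpha$ and $D$.

## 2. Preliminaries

Fix $\alpha\in[0,1]$ and $D\in\{2,3,\dots,\infty\}$. The index $k$ runs over the integers with $2\le k\le D$. Replacing $F$ by $\gamma F'(\tau)^{-1}F(\tau+w/\gamma)$ conjugates (2) by an affine map and multiplies distances by $\gamma$. So it suffices to consider the class $\mathcal S_D$ of operators

$$F(w)=w-\sum_k B_k(w,\dots,w),\qquad \|w\|<1, \tag{4}$$

on arbitrary nonzero Banach spaces $\mathbb W$, where $B_k$ is symmetric and $k$-linear with $\|B_k\|\le1$. The case $D=\infty$ is (3) with no restriction on the degree.

For $F\in\mathcal S_D$, let $r(F)$ be the supremum of the numbers $a\le1$ such that $A_\alpha(w)$ is defined and $\|A_\alpha(w)\|<\|w\|$ whenever $0<\|w\|<a$. For $\varepsilon\ge0$ put

$$r=r_\alpha=\inf_{F\in\mathcal S_D}r(F),\qquad N(\varepsilon)=\min\{\dim\mathbb W:\ F\in\mathcal S_D,\ r(F)\le r+\varepsilon\}.$$

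Any norm is allowed in the minimum, and $N(\varepsilon)=\infty$ if no finite dimension suffices.

We use the scalar functions

$$f(t)=\sum_kt^k,\qquad d=tf''-f',\qquad \eta=\frac{tf'-f}{1-f'},\qquad h=d+f''\eta .$$

Let $t_0\le1/2$ be the positive root of $f'=1$. On $[0,t_0)$ the function $h$ increases from $0$ to $\infty$; let $t_1$ be the root of $h=1$. Set $\bar t=t_0$ if $\alpha=0$, and $\bar t=t_1$ otherwise.

**Lemma 2.1.** *Let $F\in\mathcal S_D$ and $\|w\|=t<t_0$. Then $F'(w)$ is invertible. Put*

$$M=I-F'(w),\quad Q=-F''(w),\quad \Delta=Q(w,\cdot)-M,\quad R=\sum_k\tbinom{k-1}{2}B_kw^k .$$

*The vectors $y=F'(w)^{-1}F(w)-w$ and $A_0=A_0(w)$ are the unique solutions of*

$$y=\sum_k(k-1)B_kw^k+My, \tag{5}$$

$$A_0=R+Q(w,y)+\tfrac12Q(y,y)+MA_0. \tag{6}$$

*If $t<t_1$, then $A_1=A_1(w)$ is defined and is the unique solution of*

$$A_1=R-\tfrac12Q(y,y)-\Delta A_1-Q(y,A_1). \tag{7}$$

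*Proof.* By (4), $\|M\|\le f'(t)<1$ and $\|Q\|\le f''(t)$. Since $\Delta=\sum_k k(k-2)B_k(w^{k-1},\cdot)$, we also have $\|\Delta\|\le d(t)$. The identity $(I-M)y=F(w)-w+Mw$ is (5). It gives $\|y\|\le\eta(t)$ and

$$R=\tfrac12Q(w,w)-(I-M)y.$$

With $u=w+y$ we have $(I-M)\mathcal L_F(w)=-Q(u,\cdot)$. Hence $(I-M)A_0=-(I-M)y+\frac12Q(u,u)$, which is (6). Next,

$$H:=F'(w)(I-\mathcal L_F(w))=I+\Delta+Q(y,\cdot). \tag{8}$$

As $\|H-I\|\le h(t)$, this operator is invertible for $t<t_1$. Finally,

$$HA_1=-(I-M)y-Q(u,y)+\tfrac12Q(u,u)=R-\tfrac12Q(y,y),$$

which is (7). ∎

Let $\mathcal T$ be the smallest set that contains a *leaf* $\bullet$ and, with $T_1,\dots,T_k$, contains the unordered tuple $[T_1,\dots,T_k]$, repetitions being allowed. The $T_i$ are the *branches* of this tree. Write $|T|$ for the number of leaves of $T$, and put

$$J_kT=[T,\bullet,\dots,\bullet],\qquad K_k(S,T)=[S,T,\bullet,\dots,\bullet],$$

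each with $k$ branches. Three disjoint types of trees will occur.

- The *paths* are the trees $J_k\bullet$ and $J_kp$, where $p$ is a path.
- The *forks* are the trees $K_k(p,q)$ and $J_kS$, where $p,q$ are paths and $S$ is a fork.
- The *combs* are the trees $K_k(p,S)$ and $J_kS'$, where $p$ is a path, $S$ is a fork or comb, and $S'$ is a comb.

Each of these trees is built in only one way, apart from the order of $p$ and $q$. We attach three numbers to it by Table 1, in which $p,q$ are paths and $S$ is a fork or comb.

**Table 1.** The numbers attached to a tree.

| $T$ | $a_T$ | $\ell_T$ | $\rho_T$ |
|---|---|---|---|
| $J_k\bullet$ | $k-1$ | $(k-2)/2$ | $(k-2)/2$ |
| $J_kp$ | $ka_p$ | $\ell_p+k-1$ | $(2-k)\rho_p$ |
| $K_k(p,q)$ | $k(k-1)a_pa_q$, halved if $p=q$ | $1$ | $-(1+\rho_p+\rho_q)$ |
| $J_kS$ | $ka_S$ | $\ell_S$ | $(2-k)\rho_S$ |
| $K_k(p,S)$ | $k(k-1)a_pa_S$ | $0$ | $-\rho_S$ |

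Thus $a_T\ge1$, and $2\ell_T$ and $2\rho_T$ are integers. Also $\ell_T=1$ on forks, $\ell_T=0$ on combs, and $0\le\ell_T\le|T|$ on paths. Define

$$g_T=a_T\big((1-\alpha)\ell_T+\alpha\rho_T\big),\qquad E(t)=\sum_{T\in\mathcal T}|g_T|\,t^{|T|}, \tag{9}$$

with $g_T=0$ for all other trees, including $\bullet$.

Given $F\in\mathcal S_D$ and a unit vector $v$, set

$$v_\bullet=v,\qquad v_{[T_1,\dots,T_k]}=B_k(v_{T_1},\dots,v_{T_k}).$$

Then $\|v_T\|\le1$. Let $U\in\mathcal S_D$ be the operator on $\ell^1(\mathcal T)$ whose multilinear maps act on basis vectors by $B_k(T_1,\dots,T_k)=[T_1,\dots,T_k]$. For $U$ and $v=\bullet$ we have $v_T=T$.

**Lemma 2.2.** *Let $0<t<\bar t$. Then $E(t)<\infty$, and for every $F\in\mathcal S_D$ and every unit vector $v$,*

$$A_\alpha(tv)=\sum_Tg_T\,t^{|T|}v_T. \tag{10}$$

*Moreover, $E(t)/t^3$ is nondecreasing, and $E(t)=t$ has exactly one root in $(0,\bar t)$.*

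*Proof.* First take $F=U$ and $w=t\bullet$. Then

$$M=\sum_k kt^{k-1}J_k,\qquad \Delta=\sum_k k(k-2)t^{k-1}J_k,\qquad Q=\sum_k k(k-1)t^{k-2}K_k.$$

We compare coefficients in (5)–(7) by induction on $|T|$, omitting the factor $t^{|T|}$.

By (5), $y$ is supported on the paths and has coefficients $a_p$.

In (6), the term $R$ gives the coefficient of $J_k\bullet$. The terms $MA_0$ and $Q(w,y)$ give $ka_p\ell_p+k(k-1)a_p$ at $J_kp$. The term $\frac12Q(y,y)$ gives $a_T$ at $T=K_k(p,q)$, and $MA_0$ gives $ka_S\ell_S$ at $J_kS$. Nothing else occurs, so $A_0$ has coefficients $a_T\ell_T$.

In (7), $R$ again accounts for $J_k\bullet$. The term $-\Delta A_1$ multiplies a coefficient by $k(2-k)$ in passing from $T$ to $J_kT$. At $T=K_k(p,q)$ the two terms containing $Q$ give $-a_T$ and $-a_T(\rho_p+\rho_q)$. At $T=K_k(p,S)$ the last term gives $-a_T\rho_S$. So, for $t<t_1$, $A_1$ has coefficients $a_T\rho_T$.

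This proves (10) for $U$ and $v=\bullet$, and shows that $E(t)=\|A_\alpha(t\bullet)\|<\infty$. For general $F$, the map $T\mapsto v_T$ extends to a linear contraction $\ell^1(\mathcal T)\to\mathbb W$ that intertwines the maps $B_k$. It sends the solutions of (5)–(7) for $U$ to solutions for $F$. Uniqueness gives (10).

Since $g_T=0$ for $|T|\le2$, the quotient $E(t)/t^3$ is nondecreasing. It remains to show that $E(t)\to\infty$ as $t\to\bar t$. If $\alpha=0$, the forks $K_k(p,q)$ alone contribute $\frac12f''\eta^2$, which tends to infinity. If $\alpha>0$, let $Y$ and $Z$ be the sums of $a_T|\rho_T|t^{|T|}$ over the forks and over the combs. Both are finite for $t<t_1$, by the expansion of $A_1$. Table 1 gives $Z=dZ+f''\eta\,(Y+Z)$, that is,

$$Z=\frac{f''\eta\,Y}{1-h}. \tag{11}$$

The fork $K_2(J_2\bullet,J_2\bullet)$ shows that $Y\ge t^4$. Hence $E\ge\alpha Z\to\infty$ as $t\to t_1$. ∎

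We also need a counting function. Let $\sigma(u)$ be the sum of the prime factors of a positive integer $u$, with multiplicity. Then

$$\sigma(uu')=\sigma(u)+\sigma(u'),\qquad \sigma(u)\le u\le2^{\sigma(u)}.$$

Let $P_D(n)$ be the number of $u$ with $\sigma(u)\le n$ and no prime factor above $D-2$. In particular $P_D(n)\le2^n$. For finite $D$, let $\nu$ be the number of primes not exceeding $D-2$. As $n\to\infty$,

$$P_D(n)\asymp n^{\nu}\quad(D<\infty),\qquad \log P_\infty(n)\asymp\sqrt{n/\log n}. \tag{12}$$

The first relation counts lattice points in a $\nu$-dimensional simplex. The second follows from the theorem of Hardy and Ramanujan [8] that the logarithm of the number of partitions of $n$ into primes is asymptotic to $2\pi\sqrt{n/(3\log n)}$.

## 3. Local convergence and the size of the worst case

We begin with the radius.

**Theorem 3.1.** *Let $0\le\alpha\le1$ and $2\le D\le\infty$. For $F\in\mathcal S_D$ and $\|w\|=t<\bar t$, the step $A_\alpha(w)$ is defined and*

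$$\|A_\alpha(w)\|\le E(t),$$

*with equality for $F=U$ and $w=t\bullet$. The radius $r$ is the root of $E(t)=t$ in $(0,\bar t)$. For $w_0\in B(0,r)$ the sequence (2) is well defined, stays in $B(0,r)$, converges to $0$, and satisfies*

$$\|w_{n+1}\|\le\|w_n\|^3/r^2. \tag{13}$$

*Proof.* The bound and the case of equality follow from (10). Let $r'$ be the root of $E(t)=t$. For $0<t<r'$ we have $E(t)\le t^3/r'^2<t$. Hence $r(F)\ge r'$ for every $F$, while $r(U)\le r'$. So $r=r'$, and the same inequality gives (13) and the convergence. ∎

By (10), a system is close to the worst case only if one linear functional nearly reproduces the signs of the $g_T$ on the vectors $v_T$. The following notion measures how many dimensions this requires.

A *context* is a composition, possibly empty, of maps $J_k$ and $K_k(p,\cdot)$, with $p$ a path. Put $\Gamma_{ij}=1$ for $i\ge j$ and $\Gamma_{ij}=-1$ for $i<j$. A *ladder* of length $m$, size $n$ and margin $\mu\in(0,1]$ consists of paths $p_1,\dots,p_m$ and contexts $\mathcal C_1,\dots,\mathcal C_m$ such that the trees $T_{ij}=\mathcal C_j(p_i)$ satisfy

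$$|T_{ij}|\le n,\qquad \Gamma_{ij}\,g_{T_{ij}}\ge\mu\qquad(1\le i,j\le m).$$

Fix $s=(r+\bar t)/2$ and $c_0=\min\{(s-r)/2,\ 1/(16E'(s))\}$.

**Lemma 3.2.** *Suppose that there is a ladder of length $m$, size $n$ and margin $\mu$. Let $F\in\mathcal S_D$ act on $\mathbb W$ and satisfy $r(F)\le r+c_0\mu r^n/m^2$. Then there are a unit vector $v$ and a functional $\lambda$ of norm one such that*

$$|\lambda(v_{T_{ij}})-\Gamma_{ij}|\le\frac1{2m}\qquad(1\le i,j\le m). \tag{14}$$

*Consequently $\dim\mathbb W\ge m$.*

*Proof.* Put $\varepsilon=c_0\mu r^n/m^2$, so that $r+2\varepsilon\le s$. By the definition of $r(F)$ and Theorem 3.1, there are a unit vector $v$ and $t\in[r,r+2\varepsilon)$ with $\|A_\alpha(tv)\|\ge t\ge E(r)$. Choose $\lambda$ of norm one with $\lambda(A_\alpha(tv))=\|A_\alpha(tv)\|$. By (10),

$$\sum_T|g_T|t^{|T|}\big(1-\operatorname{sgn}(g_T)\operatorname{Re}\lambda(v_T)\big)\le E(t)-E(r)\le2\varepsilon E'(s).$$

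All terms on the left are nonnegative. Also $|z\mp1|^2\le2(1\mp\operatorname{Re}z)$ when $|z|\le1$. Keeping only the term $T=T_{ij}$, we get

$$\mu r^n|\lambda(v_{T_{ij}})-\Gamma_{ij}|^2\le4\varepsilon E'(s)\le\frac{\mu r^n}{4m^2},$$

which is (14).

By multilinearity there are linear operators $\Lambda_j$ on $\mathbb W$ with $v_{\mathcal C_j(T)}=\Lambda_jv_T$ for all $T$. Hence the matrix $G_{ij}=\lambda(v_{T_{ij}})=(\lambda\Lambda_j)(v_{p_i})$ has rank at most $\dim\mathbb W$.

If $z=\Gamma x$, then $2x_1=z_1+z_m$ and $2x_i=z_i-z_{i-1}$ for $i\ge2$. Thus $\|\Gamma x\|_\infty\ge\|x\|_\infty$. By (14), $\|(G-\Gamma)x\|_\infty\le\frac12\|x\|_\infty$. So $G$ has rank $m$. ∎

**Lemma 3.3.** *The following ladders exist.*

*(i) If $D\ge4$ and $0<\alpha\le1$: for every $n\ge1$, one of length $P_D(n)$, size $3n+20$ and margin $\alpha$.*

*(ii) If $D\ge4$ and $0<\alpha<1$: for every large integer $j_0$, one of length $\asymp j_02^{j_0}$, size $O(2^{j_0})$ and margin $1-\alpha$.*

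*(iii) If $D=3$ and $0<\alpha<1$: one of length at least $1/(16(1-\alpha))$.*

*Proof.* (i) Let $u_1<\dots<u_m$ be the integers counted by $P_D(n)$. The path $J_4J_4\bullet$ has seven leaves and $\rho=-2$. Apply $J_{b+2}$ to it once for each prime factor $b$ of $u_i$, with multiplicity. Each application multiplies $\rho$ by $-b$ and adds $b+1\le3b/2$ leaves. A further $J_3$ reverses the sign of $\rho$ and adds two leaves. We obtain paths $p_i,q_i$ with at most $9+3n/2$ leaves and

$$\rho_{p_i}=2u_i,\qquad \rho_{q_i}=-2u_i.$$

Take

$$\mathcal C_j(T)=K_2\big(J_2\bullet,\ K_2(q_j,T)\big). \tag{15}$$

Then $T_{ij}$ is a comb with at most $3n+20$ leaves, $\ell=0$ and $\rho=1+2(u_i-u_j)$. This number is at least $1$ for $i\ge j$ and at most $-1$ for $i<j$.

(ii) Put $\kappa=\alpha/(1-\alpha)$, $V_1=J_3J_3$ and $V_2=J_3J_4$. On paths, $V_1$ adds $4$ to $\ell$ and preserves $\rho$, while $V_2$ adds $5$ to $\ell$ and doubles $\rho$. The path $p_*=J_3J_4\bullet$ has $\ell=3$ and $\rho=-1$. Applying $V_1$ to it $i$ times and $V_2$ $j$ times, in any order, gives a path $T$ with

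$$g_T=(1-\alpha)a_T\,\varphi(i,j),\qquad \varphi(i,j)=3+4i+5j-\kappa2^j.$$

Choose the integer $i_0$ with $2\le\varphi(i_0,j_0)<6$, and let $m_0=\lfloor\kappa2^{j_0}/32\rfloor$. For large $j_0$ we have $i_0\ge2m_0$. Order the pairs $(j,i)$ with $0\le j\le j_0$ and $0\le i<m_0$ lexicographically, and set

$$p_{(j,i)}=V_1^{2i}V_2^{j_0-j}p_*,\qquad \mathcal C_{(j',i')}=V_1^{i_0-2i'}V_2^{j'}.$$

The path $\mathcal C_{(j',i')}(p_{(j,i)})$ has $O(2^{j_0})$ leaves, and its value of $\varphi$ is

$$\varphi(i_0,j_0)+8(i-i')-5(j-j')+\kappa2^{j_0}\big(1-2^{j'-j}\big).$$

If $j=j'$, this is at least $2$ for $i\ge i'$ and less than $-2$ for $i<i'$. If $j\ne j'$, the last term has the sign of $j-j'$ and modulus at least $\kappa2^{j_0}/2$. The other terms have total modulus at most $6+\kappa2^{j_0}/4+5j_0$. So for large $j_0$ the sum has the sign of $j-j'$ and modulus at least $2$. This is a ladder of length $m_0(j_0+1)$.

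(iii) Keep $\kappa$ and $V_1$, and now let $p_*=J_3J_3\bullet$. The coefficient $g_T$ of $T=V_1^ip_*$ has the sign of $5+8i-\kappa$. Let $i_0\ge0$ be the least integer for which this is positive. It is then negative for $0\le i\le i_0-2$. Hence the paths $V_1^{2i}p_*$ and contexts $V_1^{i_0-2j}$, for $0\le i,j\le i_0/2$, form a ladder with some positive margin. Its length is at least

$$\frac{i_0+1}2>\frac{\kappa+3}{16}>\frac1{16(1-\alpha)}.\qquad∎$$

The next lemma constructs small systems that reproduce the signs.

**Lemma 3.4.** *Let $0<\alpha\le1$.*

*(i) If $D\ge4$, then for every $n\ge2$ there are $F\in\mathcal S_D$ on a finite-dimensional $\ell^1$ space and a unit vector $v$ with*

$$\|A_\alpha(tv)\|\ge E(t)-2\sum_{|T|>n}|g_T|t^{|T|}\qquad(0<t<\bar t). \tag{16}$$

*The dimension is $O(n\log n)$ if $D=4$ and $\alpha<1$, and $O(P_D(n))$ otherwise.*

*(ii) If $D\le3$, there are such $F$ and $v$ with $\|A_\alpha(tv)\|=E(t)$ for $0<t<\bar t$. The dimension is at most $16$ if $D=2$ or $\alpha=1$, and at most $17/(1-\alpha)$ otherwise.*

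*Proof.* Let $\mathcal T_n$ consist of $\bullet$ and the paths, forks and combs with at most $n$ leaves, where $n=\infty$ in (ii). This set contains the branches of its members. We shall define a map $\operatorname{st}$, the *state*, from $\mathcal T_n$ onto a finite set $\Omega$, with two properties:

(a) the state of $[T_1,\dots,T_k]\in\mathcal T_n$ is determined by the unordered tuple of the states of its branches;

(b) there is $\chi:\Omega\to\{-1,1\}$ with $\chi(\operatorname{st}T)\,g_T=|g_T|$ on $\mathcal T_n$.

Given such a map, define on the basis of $\ell^1(\Omega)$

$$B_k(e_{\operatorname{st}T_1},\dots,e_{\operatorname{st}T_k})=e_{\operatorname{st}[T_1,\dots,T_k]}\qquad\text{for }[T_1,\dots,T_k]\in\mathcal T_n,$$

and let $B_k$ vanish on all other tuples of basis vectors. By (a), these maps are well defined and symmetric, and their norms are at most one. For $v=e_{\operatorname{st}\bullet}$ we get $v_T=e_{\operatorname{st}T}$ on $\mathcal T_n$. Applying the norm-one functional $e_\omega\mapsto\chi(\omega)$ to (10) gives (16). For $n=\infty$ it gives the equality in (ii).

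(i) Let the state record the type of the tree (leaf, path, fork or comb), together with the following data:

- for a path, $\rho$, and also $\ell$ if $\alpha<1$ and $0<|\rho|\le n/\alpha$;
- for a fork, the point of $[-1/\alpha,1/\alpha]$ nearest to $\rho$;
- for a comb, $\operatorname{sgn}\rho$.

The factor $2-k$ in Table 1 is zero or has modulus at least one. So the truncated value of $\rho_S$ determines that of $\rho_{J_kS}$. For the same reason, whenever $\ell$ is recorded for $J_kp$, it is recorded for $p$. The other cases of (a) are immediate from the table.

Property (b) is clear for combs, for paths when $\alpha=1$, and whenever both $\ell$ and $\rho$ are known exactly. A path with $\rho=0$ has $g_T\ge0$. For a path with $|\rho|>n/\alpha$, or a fork with $|\rho|\ge1/\alpha$, the coefficient $g_T$ has the sign of $\rho$. This proves (b).

The leaf, forks and combs have $O(1)$ states. For a path $p=J_{k_j}\cdots J_{k_0}\bullet$ we have $2|\rho_p|=\prod_i(k_i-2)$. If this integer is nonzero, its prime factors are at most $D-2$, and

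$$\sigma(2|\rho_p|)\le\sum_i(k_i-2)\le n.$$

So $\rho_p$ takes at most $2P_D(n)+1$ values. When $\alpha<1$, the number $\ell$ takes at most $2n+1$ values. It is recorded for $O(n)$ values of $\rho$, and for only $O(\log n)$ values if $D=4$, since $2|\rho|$ is then a power of two. As $P_4(n)\asymp n$, and $n^2=O(P_D(n))$ for $D\ge5$, the bounds follow.

(ii) Now $\rho\in\{0,\pm\frac12\}$ on paths and $|\rho|\le2$ on forks. Record the type, the exact value of $\rho$ for paths and forks, and $\operatorname{sgn}\rho$ for combs. This makes at most $1+3+9+3=16$ states, and (a) holds. Property (b) holds if $\alpha=1$. It also holds if $D=2$, because all paths then have $\rho=0$.

If $D=3$ and $\alpha<1$, record in addition $\min\{\ell,\kappa\}$ for the paths with $\rho\ne0$, where $\kappa=\alpha/(1-\alpha)$. This preserves (a) and determines the sign of $\ell+\kappa\rho$, which gives (b). The paths concerned are $J_3^j\bullet$, $j\ge1$, with $\ell=2j-\frac32$. At most $1+\kappa/2$ of them have $\ell<\kappa$. So there are at most $17+\kappa/2\le17/(1-\alpha)$ states. ∎

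We can now state the main result.

**Theorem 3.5.** *For the method (2) on the class $\mathcal S_D$, the following hold.*

*(i) If $\alpha=0$, then $N(0)=1$ for every $D$.*

*(ii) If $D=2$, or if $D=3$ and $\alpha=1$, then $N(0)\le16$. If $D=3$ and $0<\alpha<1$, then*

$$\frac1{16(1-\alpha)}\le N(0)\le\frac{17}{1-\alpha}.$$

*(iii) If $D\ge4$ and $0<\alpha\le1$, then $N(0)=\infty$. As $\varepsilon\to0^+$, with $L=\log(1/\varepsilon)$,*

$$N(\varepsilon)\asymp\begin{cases}L,& D=4,\ \alpha=1,\\ L\log L,& D=4,\ 0<\alpha<1,\\ L^{\nu},&5\le D<\infty,\end{cases}$$

*where $\nu$ is the number of primes not exceeding $D-2$. For $D=\infty$,*

$$\log N(\varepsilon)\asymp\sqrt{L/\log L}.$$

*Proof.* (i) Here $g_T\ge0$ for all $T$. For the scalar function $F(w)=w-f(w)$ and $v=1$, every $v_T$ equals $1$. Thus $A_0(r)=E(r)=r$, and $r(F)=r$.

(ii) For $\alpha>0$, the systems of Lemma 3.4(ii) have $\|A_\alpha(rv)\|=r$, which gives the upper bounds. The lower bound follows from Lemmas 3.2 and 3.3(iii).

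(iii) The ladders of Lemma 3.3(i) are arbitrarily long, so $N(0)=\infty$ by Lemma 3.2. Since $P_D(n)\le2^n$, the same lemmas show that

$$N(\varepsilon)\ge P_D(n)\qquad\text{whenever}\qquad \varepsilon\le c_0\,\alpha\,r^{3n+20}4^{-n}.$$

For small $\varepsilon$ this allows $n=\lfloor cL\rfloor$, with a constant $c>0$. By (12), we obtain all the lower bounds except the one for $D=4$, $\alpha<1$.

In that case use Lemma 3.3(ii). For its ladders, $\log\big(m^2/(c_0\mu r^n)\big)=O(2^{j_0})$. So Lemma 3.2 applies with some $j_0$ such that $2^{j_0}\asymp L$, and the length of this ladder is $\asymp L\log L$.

For the upper bounds, let $0<\varepsilon\le(s-r)/2$ and $t=r+\varepsilon$. Lemma 2.2 gives $E(t)\ge t^3/r^2\ge t+2\varepsilon$. Moreover,

$$\sum_{|T|>n}|g_T|t^{|T|}\le\Big(\frac{r+s}{2s}\Big)^nE(s)\le\varepsilon$$

for $n=\lceil CL\rceil$ and a suitable constant $C$. By (16), the system of Lemma 3.4(i) satisfies $\|A_\alpha(tv)\|\ge t$. Hence $r(F)\le r+\varepsilon$. By (12), its dimension obeys the asserted bounds. ∎

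In particular, for quartic systems and small $\varepsilon$, each intermediate method needs more unknowns than either end of the continuation. For cubic systems, $N(0)$ tends to infinity as $\alpha\to1^-$, although it is at most $16$ at $\alpha=1$.

### 3.1. Special cases: Euclidean and max norms

The systems of Lemma 3.4 carry the $\ell^1$ norm. With the Euclidean or the max norm, adding unknowns does not bring the radius down to $r$.

**Theorem 3.6.** *Let $4\le D\le\infty$ and $0<\alpha\le1$. There is $\delta>0$, depending only on $\alpha$ and $D$, such that $r(F)>r+\delta$ for every $F\in\mathcal S_D$ acting on a Hilbert space or on a space $C(\mathcal K)$ with $\mathcal K$ compact. This includes all finite systems with the Euclidean or the max norm.*

*Proof.* Fix a ladder from Lemma 3.3(i) whose length satisfies $\log m>8$. Let $n$ be its size and put $\delta=c_0\alpha r^n/m^2$. Suppose that $r(F)\le r+\delta$, and take $v,\lambda$ from Lemma 3.2. The bilinear form

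$$\beta(x,z)=\lambda\big(B_2(B_2(v,v),B_2(z,x))\big)$$

has norm at most one. By (14) and (15), $\Gamma_{ij}\operatorname{Re}\beta(v_{p_i},v_{q_j})\ge\frac12$.

On $C(\mathcal K)$, Grothendieck's theorem [13, Theorem 2.1] provides probability measures $\mu_1,\mu_2$ with

$$|\beta(x,z)|\le2\|x\|_{L^2(\mu_1)}\|z\|_{L^2(\mu_2)}.$$

So for either kind of space there are vectors $\xi_i,\xi_j'$ in a Hilbert space with $\|\xi_i\|\le2$, $\|\xi'_j\|\le1$ and $\beta(v_{p_i},v_{q_j})=\langle\xi_i,\xi'_j\rangle$.

By Hilbert's inequality, the matrix with zero diagonal and off-diagonal entries $1/(i-j)$ has $\ell^2$ operator norm at most $\pi$. Therefore

$$2\pi m\ge\operatorname{Re}\sum_{i\ne j}\frac{\langle\xi_i,\xi_j'\rangle}{i-j}\ge\frac12\sum_{i\ne j}\frac1{|i-j|}=\sum_{j=1}^{m-1}\frac{m-j}{j}\ge m(\log m-1).$$

This contradicts $\log m>8$. ∎

## 4. Remark and numerical examples

**Remark 4.1.** The radius $r$ concerns reduction of the error at every step, which is what an estimate of the form (13) certifies. Iterates starting outside $B(0,r)$ may still converge after an increase of the error. We do not determine the largest ball of convergence in that weaker sense, but for $\alpha>0$ its radius lies in $[r,t_1]$.

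Indeed, the system

$$F(x_1,x_2)=\big(x_1-f(x_1),\ (1+f'(x_1))x_2\big)$$

belongs to $\mathcal S_D$ for the $\ell^1$ norm. Its nonzero values on basis vectors are $B_k(e_1,\dots,e_1)=e_1$ and $B_k(e_1,\dots,e_1,e_2)=-e_2$. At $w=(t_1,0)$ the operator (8) sends $e_2$ to $(1-h(t_1))e_2=0$, so the step is undefined.

**Example 4.2.** Let $D=2$. Then $\eta=t^2/(1-2t)$, $d=0$, and $\rho=0$ on paths. Summing (9) with the help of (6) and (11) gives

$$E(t)=(1-\alpha)\frac{2t\eta(1+\eta)}{1-2t}+|1-2\alpha|\,\eta^2+\frac{2\alpha\eta^3}{1-2\eta}.$$

Here $r_0=(5-\sqrt5)/10$ and $r_1=1/3$. Table 2 lists rounded values.

**Table 2.** The exact radius for quadratic operators.

| $\alpha$ | 0 | 0.25 | 0.5 | 0.75 | 1 |
|---|---|---|---|---|---|
| $r_\alpha$ | 0.276 | 0.293 | 0.313 | 0.324 | 0.333 |

For $\frac12\le\alpha\le1$ three unknowns suffice. Take the $\ell^1$ norm, $v=e_1$ and

$$F(x_1,x_2,x_3)=\big(x_1,\ \ x_2-x_1^2-2x_1x_2-2x_1x_3-2x_2x_3,\ \ x_3-x_2^2\big).$$

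Thus $B_2(e_1,e_j)=B_2(e_2,e_3)=e_2$ for all $j$, and $B_2(e_2,e_2)=e_3$. By Table 1, $v_T=e_2$ whenever $g_T>0$, and $v_T=e_3$ whenever $g_T<0$. Hence $\|A_\alpha(te_1)\|=E(t)$.

**Example 4.3.** Let $D=\infty$ and $\psi=1-4t+2t^2$, so that $\eta=t^2/\psi$. For $\alpha=0$ the scalar equation $A_0(t)=t$ reduces to $t(1-2t)=\psi^2$. This gives $0.181<r_0<0.182$.

For $\alpha=1$ put $\theta=t^3/(1-t)^3$. Table 1 gives the following sums over paths:

$$\sum_p a_pt^{|p|}=\eta,\qquad \sum_p a_p\rho_pt^{|p|}=\frac\theta{1+d},\qquad \sum_p a_p|\rho_p|t^{|p|}=\frac\theta{1-d}.$$

Let $W=\sum a_pa_q|1+\rho_p+\rho_q|\,t^{|p|+|q|}$, summed over ordered pairs of paths. Then $Y=f''W/(2(1-d))$. By (11) and the triangle inequality,

$$E=\frac\theta{1-d}+\frac{f''W}{2(1-h)},\qquad \eta^2+\frac{2\eta\theta}{1+d}\le W\le\eta^2+\frac{2\eta\theta}{1-d}.$$

These bounds give $E(0.197)<0.182$ and $E(0.199)>0.206$. Therefore

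$$0.197<r_1<0.199.$$

Also $h(0.212)>1$, so $t_1<0.212$ in Remark 4.1.

Since $A_\alpha$ is a convex combination of $A_0$ and $A_1$, we have $r_\alpha\ge\min\{r_0,r_1\}>0.181$ for every $\alpha\in[0,1]$. For comparison, take both Smale-type constants of [12] equal to $\gamma=1$. The radius obtained there is less than the first positive root of $2t=(1-t)\psi^2$, and hence less than $0.125$.

## 5. Conclusions

Under Smale's condition, the exact radius of error reduction of the continuation method has been found for every $\alpha\in[0,1]$ and every bound on the degree. At the Chebyshev end one scalar equation attains it. For $\alpha>0$ a finite system attains it exactly when the degree bound is at most three. For higher degrees the number of unknowns needed to approach it has been determined up to constant factors, and on a logarithmic scale when the degree is unrestricted. In those cases it is approached with the $\ell^1$ norm, but not with the Euclidean or the max norm.
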